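# Bayes estimation of a normal mean subject to minimaxity when the common variance is unknown: a short proof of a theorem of DasGupta and Rubin

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When several parameters are estimated at once, the usual estimator is often dominated by a great many others (Stein (1956)). Prior information offers a way of choosing among them: do as well as possible in the Bayesian sense while keeping the risk under control. This restricted risk Bayes problem goes back to Hodges and Lehmann (1952); see also Efron and Morris (1971) and Berger (1982). DasGupta and Rubin (1986), called DR below, solved a version of it for a normal mean with unknown variance. We give a short proof of their main theorem, under weaker hypotheses.

Let $X\sim N_p(\theta,\sigma^2I)$ and $nW\sim\sigma^2\chi^2(m)$ be independent, where $p\ge3$, $m\ge 1$ and $n=m+2$. The loss of an action $d$ is $\|d-\theta\|^2/\sigma^2$. Put $F=\|X\|^2/W$, and let $\mathcal D_0^*$ be the class of estimators

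$$\Big(1-\frac{(p-2)\tau(F,W)}{F}\Big)X$$

with $0<\tau\le2$ and $\tau$ nondecreasing in $F$ and nonincreasing in $W$. Every member of $\mathcal D_0^*$ is minimax (Strawderman (1973), extending Baranchik (1970)). This motivates the class but is not used in our proofs. We say that an estimator *solves the restricted problem* if it belongs to $\mathcal D_0^*$ and, for every $X\neq0$ and $W>0$, has the smallest posterior expected loss in that class.

Throughout, $\sigma^2$ has the possibly improper prior density

$$e^{-a/\sigma^2}(\sigma^2)^{1-\beta},\qquad a\ge0,\qquad \alpha:=\frac{p+m}{2}+\beta>2. \tag{1.1}$$

The condition $\alpha>2$ is needed for a proper posterior, and DR's formulas require it too. The main theorem concerns the scale mixtures

$$\theta\mid\sigma^2,Z\sim N_p\Big(0,\frac{1-Z}{Z}\,\sigma^2I\Big),\qquad Z\mid\sigma^2\sim\mu. \tag{1.2}$$

Here $\mu$ is a probability measure on $(0,1)$, or more generally a measure with $0<\int z^{p/2}\mu(dz)<\infty$. The Bayes rules we meet have the form

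$$\delta_\pi=(1-\rho(t))X,\qquad t=\frac{\|X\|^2}{nW+2a}=\frac{F}{n+2a/W}, \tag{1.3}$$

and the proposed solution is the truncated rule

$$\delta^*=\Big(1-\min\Big\{\rho(t),\frac{2(p-2)}{F}\Big\}\Big)X. \tag{1.4}$$

When $\mu$ has finite support, write $R$ for the ratio of its largest support point to its smallest. Theorem 1 of DR asserts that $\delta^*$ solves the restricted problem in each of three cases, which come from their Lemmas 7, 8 and 9.

**(A)** $\mu$ has finite support, and $(\alpha-2)(R-1)\le1$.

**(B)** $\mu$ has two atoms of equal mass, and $(\alpha-2)^2(R-1)^4\le16R^3$.

**(C)** $\mu$ has a density $f$, positive and differentiable on an interval and zero elsewhere, and $zf'(z)/f(z)$ is nonincreasing on that interval.

**Example.** If $\mu$ is a point mass, the prior is normal and $\rho$ is constant, so $\delta^*$ plainly lies in $\mathcal D_0^*$. For any other $\mu$ the function $\rho$ decreases. The difficulty is to show that it decreases no faster than $1/t$.

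DR reach their theorem through nine lemmas. They use a Bessel function representation for monotonicity in $W$, and separate expansions of sums for (A) and (B). We need four short lemmas and no Bessel functions. The new step is Lemma 3, where the Cauchy–Schwarz inequality and its reverse form, due to Pólya and Szegő (1925), settle (A) and (B) together. That lemma allows arbitrary weights and any number of components, so it also answers DR's question whether (B) extends beyond two components. We know of no other treatment of the finite mixtures.

The other ingredients are known. The truncation argument is that of DR, who follow Berger (1982). Conditioning on $Z$ is standard since Strawderman (1973); for beta mixing densities, formula (2.1) below appears in Maruyama and Strawderman (2008). Lemma 4 is DR's rescaling argument, with a single sign change in place of their double integral. For conditions of type (C) in the study of minimaxity, see Faith (1978), Fourdrinier, Strawderman and Wells (1998), Wells and Zhou (2008), and Bhagwat, Strawderman and George (2026, Lemma 6).

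Sections 2 and 3 contain the entire proof of the main theorem. Section 4 gives short proofs of DR's Theorems 2 and 3 as well. Section 5 shows that the condition in Lemma 3 is sharp when only the range of $\mu$ is prescribed.

## 2. Two preliminary lemmas

The first lemma reduces the problem to properties of $\rho$, and the second computes $\rho$.

**Lemma 1.** *Suppose that the posterior expected loss is finite and that the Bayes rule has the form (1.3) with $\rho>0$. Suppose also that $t\rho(t)$ is nondecreasing, and that either $a=0$ or $\rho$ is nonincreasing. Then $\delta^*$ solves the restricted problem.*

Proof: The rule $\delta^*$ has $\tau=\min\{2,F\rho(t)/(p-2)\}\in(0,2]$. For fixed $W$, $t$ is proportional to $F$, so $\tau$ is nondecreasing in $F$. For fixed $F$, $t$ is nondecreasing in $W$, and constant if $a=0$, so $\tau$ is nonincreasing in $W$. Thus $\delta^*\in\mathcal D_0^*$.

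The Bayes rule is $\delta_\pi=E(\sigma^{-2}\theta\mid X,W)/E(\sigma^{-2}\mid X,W)$. Expanding the square about it shows that the posterior expected loss of $(1-q)X$ is

$$C(X,W)+E(\sigma^{-2}\mid X,W)\,\|X\|^2\,(q-\rho(t))^2 .$$

Every member of $\mathcal D_0^*$ has $q\le2(p-2)/F$, and (1.4) uses the nearest such $q$ to $\rho(t)$. ∎

For $t>0$, let $E_t$ and $\operatorname{Cov}_t$ refer to the probability measure

$$P_t(dz)\propto z^{p/2}(1+tz)^{1-\alpha}\mu(dz). \tag{2.1}$$

**Lemma 2.** *Under (1.1) and (1.2), the posterior expected loss is finite, and (1.3) holds with $\rho(t)=E_tZ>0$. Moreover,*

$$\rho'(t)=-(\alpha-1)\operatorname{Cov}_t\Big(Z,\frac{Z}{1+tZ}\Big)\le0. \tag{2.2}$$

Proof: Given $Z=z$ and $\sigma^2$, we have $X\sim N_p(0,\sigma^2z^{-1}I)$ and $\theta\mid X,W\sim N_p((1-z)X,(1-z)\sigma^2I)$. The posterior of $(Z,\sigma^2)$ is therefore proportional to

$$z^{p/2}(\sigma^2)^{1-\alpha}\exp\Big\{-\frac{(nW+2a)(1+tz)}{2\sigma^2}\Big\}\,\mu(dz)\,d\sigma^2,$$

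which is integrable since $\alpha>2$. Multiplying by $\sigma^{-2}$ and integrating out $\sigma^2$ leaves a finite multiple of (2.1). So the posterior expected loss of $d$ is

$$p\,E(1-Z\mid X,W)+E(\sigma^{-2}\mid X,W)\,E_t\|d-(1-Z)X\|^2 .$$

This is finite, and is least at $d=(1-E_tZ)X$.

The logarithmic derivative of $(1+tz)^{1-\alpha}$ in $t$ is the bounded function $-(\alpha-1)z/(1+tz)$. Differentiation under the integral gives the identity in (2.2). The sign follows because two increasing functions of $Z$ have nonnegative covariance. ∎

## 3. Priors which are normal scale mixtures

It remains to show that $t\rho(t)$ is nondecreasing.

**Lemma 3.** *Let $\mu$ be concentrated on $[u^2,v^2]$, where $0<u\le v$ and*

$$(\alpha-2)(v-u)^2\le4uv. \tag{3.1}$$

*Then $t\rho(t)$ is nondecreasing.*

Proof: By (2.2) and the Cauchy–Schwarz inequality,

$$\begin{aligned}
(t\rho(t))'&=E_tZ-(\alpha-1)\operatorname{Cov}_t\Big(1+tZ,\frac{Z}{1+tZ}\Big)\\
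&=(\alpha-1)\,E_t(1+tZ)\,E_t\frac{Z}{1+tZ}-(\alpha-2)E_tZ\\
&\ge(\alpha-1)\big(E_t\sqrt Z\big)^2-(\alpha-2)E_tZ .
\end{aligned}\tag{3.2}$$

Since $(\sqrt Z-u)(v-\sqrt Z)\ge0$,

$$(u+v)E_t\sqrt Z\ \ge\ E_tZ+uv\ \ge\ 2\sqrt{uv\,E_tZ}. \tag{3.3}$$

(This is the Pólya–Szegő inequality, with the proof of Diaz and Metcalf (1963).) Substituting in (3.2) gives

$$(t\rho(t))'\ \ge\ \frac{4uv-(\alpha-2)(v-u)^2}{(u+v)^2}\,E_tZ\ \ge\ 0.\qquad∎ \tag{3.4}$$

**Lemma 4.** *Under (C), $t\rho(t)$ is nondecreasing.*

Proof: Under $P_t$, the variable $tZ$ has mean $t\rho(t)$ and density

$$h_t(y)\propto y^{p/2}(1+y)^{1-\alpha}f(y/t).$$

Let $r<t$ and $\ell(z)=zf'(z)/f(z)$. Where $h_r$ and $h_t$ are both positive,

$$\frac{d}{dy}\log\frac{h_t(y)}{h_r(y)}=\frac{\ell(y/t)-\ell(y/r)}{y}\ge0 .$$

The support of $h_t$ is that of $h_r$ dilated by $t/r>1$. So the ratio $h_t/h_r$, with the values $0$ and $\infty$ allowed, is nondecreasing on the union of the supports. Both densities integrate to one, so there is a $y_0$ with $h_t\le h_r$ to its left and $h_t\ge h_r$ to its right. Hence

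$$t\rho(t)-r\rho(r)=\int(y-y_0)\,(h_t(y)-h_r(y))\,dy\ge0.\qquad∎$$

**Theorem 1.** *Let the prior be given by (1.1) and (1.2). If $\mu$ satisfies the hypothesis of Lemma 3 or condition (C), then $\delta^*$ solves the restricted problem. In particular, it does so in each of the cases (A), (B) and (C).*

Proof: The first assertion follows from Lemmas 1–4. For a finite mixture, take $u^2$ and $v^2$ to be the extreme support points. Then (3.1) reads

$$(\alpha-2)(\sqrt R-1)^2\le4\sqrt R. \tag{3.5}$$

Case (A) implies (3.5) because $(\sqrt R-1)^2\le R-1$. Case (B) says that $(\alpha-2)(R-1)^2\le4R^{3/2}$, which implies (3.5) because $R(\sqrt R-1)^2\le(R-1)^2$. ∎

Two remarks are needed to match this with the text of DR.

First, their formulas have the exponent $2-\alpha$ where (2.1) has $1-\alpha$, because a factor $\sigma^{-2}$ is missing from their density of $W$. We have proved the theorem for the correct Bayes rule, with (A) and (B) exactly as they print them. Their exponent amounts to lowering $\beta$ by one, which only makes (3.1) easier to satisfy.

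Second, the mixture in their Lemma 9 is displayed without the normalizing factor of the normal density, although their proof includes it. Reading the display literally multiplies $f$ by $((1-z)/z)^{p/2}$. This adds the decreasing function $-p/(2(1-z))$ to $zf'/f$, so (C) still holds.

## 4. Priors which are a power times a normal density

DR also let $\theta$ given $\sigma^2$ have density proportional to $\sigma^{-p}g(s)$, where $s=\|\theta\|^2/\sigma^2$ and $g(s)$ is a power of $s$ times $e^{-s/2}$. Their Theorem 2 treats positive powers up to $p/2$, with $a=0$. Their Theorem 3 treats negative powers in an unspecified neighborhood of zero, also with $a=0$, by a compactness argument. The negative powers are in fact scale mixtures, and Lemma 4 gives an explicit range for them.

**Lemma 5.** *Let $g(s)=s^be^{-s/2}$ with $0<b\le p/2$. Then the posterior expected loss is finite, and (1.3) holds with $\rho$ positive and nondecreasing.*

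Proof: The prior is proportional to $s^b$ times the $N_p(0,\sigma^2I)$ density. Under that normal prior, and given $\sigma^2$, we would have $X\sim N_p(0,2\sigma^2I)$. Given $X$ as well, $2s$ would be noncentral chi-square: a mixture of $\chi^2(p+2j)$ laws with Poisson weights of mean $y=\|X\|^2/(4\sigma^2)$. Averaging $s^b$ shows that the actual density of $X$ given $\sigma^2$ is

$$M(X)\propto\sigma^{-p}e^{-2y}\sum_{j\ge0}\frac{d_jy^j}{j!},\qquad d_j=\frac{\Gamma(p/2+j+b)}{\Gamma(p/2+j)} .$$

Differentiation under the integral defining $M$ gives the familiar identity

$$E(\theta\mid X,\sigma^2)=X+\sigma^2\nabla\log M=\frac X2\cdot\frac{\sum d_{j+1}y^j/j!}{\sum d_jy^j/j!}.$$

Now integrate over $\sigma^2$ term by term, with the weight $\sigma^{-2}$. This gives $\delta_\pi=\frac12X\,E(d_{J+1}/d_J)$, where

$$P(J=j)\propto\frac{d_j\,\Gamma(\alpha-1+j)}{j!}\,\lambda^j,\qquad\lambda=\frac{t}{2+2t}<\frac12 .$$

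The coefficients grow only polynomially, so these series converge. So do the corresponding series for the posterior mass and the posterior mean of $s$, and hence the posterior expected loss is finite.

Since $d_{j+1}/d_j=1+2b/(p+2j)$, we obtain

$$\rho(t)=\frac12-E\frac{b}{p+2J}>\frac12-\frac bp\ge0 .$$

Finally, $\lambda$ increases with $t$, and $\lambda\,d\rho/d\lambda=-b\operatorname{Cov}(J,(p+2J)^{-1})\ge0$. ∎

**Theorem 2.** *Assume (1.1) with $a=0$, and let $g(s)=s^be^{-s/2}$ with $0<b\le p/2$. Then $\delta^*$ solves the restricted problem.*

Proof: Apply Lemmas 1 and 5. ∎

**Lemma 6.** *Let $g(s)=s^{-b}e^{-s/2}$ with $0<b\le(p-2)/2$. Then the prior has the form (1.2), and $t\rho(t)$ is nondecreasing.*

Proof: We have $g(s)\propto\int_1^\infty(c-1)^{b-1}e^{-cs/2}\,dc$. Substituting $z=c/(1+c)$ gives (1.2) with

$$z^{p/2}\mu(dz)\propto(2z-1)^{b-1}(1-z)^{p/2-b-1}\,dz,\qquad \tfrac12<z<1 .$$

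Put $\xi=2z-1$ and $r=t/(2+t)$, so that $1+tz=(1+t/2)(1+r\xi)$. The law of $2Z-1$ under $P_t$ is then the law (2.1) with parameter $r$ and mixing density

$$\tilde f(\xi)=\xi^{b-1-p/2}(1-\xi)^{p/2-b-1},\qquad 0<\xi<1.$$

Call its mean $\tilde\rho(r)$. Since $p/2-b-1\ge0$, the density $\tilde f$ satisfies (C), and $r\tilde\rho(r)$ is nondecreasing by Lemma 4. Therefore

$$1+t\rho(t)=(1+t/2)\,(1+r\tilde\rho(r))$$

is a product of positive nondecreasing functions of $t$. ∎

**Theorem 3.** *Assume (1.1), with any $a\ge0$, and let $g(s)=s^{-b}e^{-s/2}$ with $0<b\le(p-2)/2$. Then $\delta^*$ solves the restricted problem.*

Proof: Apply Lemmas 1, 2 and 6. ∎

## 5. Sharpness, and an example

**Proposition.** *Let $0<u<v<1$, and suppose that (3.1) fails. Then for some $\mu$ on the two points $u^2,v^2$, the function $t\rho(t)$ is not nondecreasing. If also $m+2<2(p-2)$, the corresponding $\delta^*$ is not in $\mathcal D_0^*$.*

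Proof: Take $t=1/(uv)$, and choose the two masses of $\mu$ so that $E_tZ=uv$. Then both inequalities in (3.3) are equalities. So is the inequality in (3.2), since $\sqrt Z/(1+tZ)=uv/(u+v)$ at both points. The first inequality in (3.4) is thus an equality, and $(t\rho(t))'<0$.

At this $t$ we have $F\rho(t)=n+2a/W$. If $n<2(p-2)$, this is below $2(p-2)$ for large $W$. The truncation is then inactive nearby, and $\tau$ decreases in $F$ there. ∎

For a numerical comparison, take DR's example $p=m=5$, $\beta=2$, so that $\alpha=7$. Condition (A) allows $R\le1.2$. Condition (B) allows $R$ up to about $3.1$, for two equally weighted components. Condition (3.5) allows $R$ up to about $5.66$, for every mixing distribution.

As in DR, all optimality statements here are within $\mathcal D_0^*$, which does not contain every minimax estimator. Likewise, the Proposition concerns membership of $\mathcal D_0^*$ and does not say that $\delta^*$ fails to be minimax.
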